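# Dirichlet Optimal Control on Locally Refined Meshes: A Discrete Dahlberg Theorem and the Order $N^{-1/2}$ on Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete harmonic extension is shown to satisfy Dahlberg's two-sided estimate between $L^2(\partial\Omega)$ and $H^{1/2}(\Omega)$ on three-dimensional Lipschitz polyhedra with connected boundary. The constants depend on the domain only through its Lipschitz character. The meshes may be locally refined under a growth condition, which every shape regular mesh fulfills after a fixed number of uniform refinements. As an application, linear elements on explicitly graded meshes with $N$ cells approximate box constrained Dirichlet controls with error $O(N^{-1/2})$ on every convex polyhedron. If the largest edge angle $\omega$ exceeds $\pi$, every order below $\pi/\omega-1/2$ is attained. Here the desired state is the sum of an $H^1$ function and a harmonic function with $L^2$ boundary values. For this class of data no $N$-dimensional control space does better than order $1/2$. Without control constraints, the exponent $\pi/\omega-1/2$ for $\omega>\pi$ cannot be exceeded on shape regular meshes.

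## 1 Introduction

The subject of this paper is the finite element approximation of the Dirichlet control problem

$$\text{Minimize } J(q,u)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|q\|_{L^2(\partial\Omega)}^2 \tag{1a}$$

subject to the state equation

$$-\Delta u=0\ \text{ in }\Omega,\qquad u=q\ \text{ on }\partial\Omega \tag{1b}$$

and the bounds

$$q_a\le q\le q_b\quad\text{almost everywhere on }\partial\Omega. \tag{1c}$$

Throughout, $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron with connected boundary, $\alpha>0$, and $-\infty\le q_a<0<q_b\le\infty$. We denote the largest interior edge angle by $\omega_\Omega$ and set $\lambda_\Omega=\pi/\omega_\Omega$.

A square integrable control yields a state half a derivative below the energy space, so stability of the Galerkin method is not automatic. For quasi-uniform meshes, error estimates are known on polygons (Casas and Raymond 2006; May et al 2013; Apel et al 2018) and on smooth domains (Deckelnick et al 2009). Convex polyhedra were treated by Pfefferer and Vexler (2024). Their central tool is a weighted $H^1$ bound for the discrete harmonic extension, proved by means of $H^2$ regularity and global inverse estimates. They obtain every order below $\min(1,\lambda_\Omega-\frac12)$ in the mesh size. In terms of the number $N$ of cells, this is at best $N^{-1/3}$, and it deteriorates to $N^{-1/6}$ as $\omega_\Omega\to\pi$.

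Local refinement has been analyzed for special mesh families in two dimensions. Apel et al (2017) consider the state equation on corner graded meshes, and Pfefferer and Winkler (2019) treat the unconstrained control problem on boundary concentrated meshes. We view the weighted bound of Pfefferer and Vexler as a special case of a discrete version of the area integral theorem of Dahlberg (1980). We prove such a theorem and use it to find out what accuracy $N$ cells can deliver in three dimensions.

- *A discrete Dahlberg theorem.* Call a cell a boundary cell if its closure meets $\partial\Omega$. Consider shape regular meshes whose cell diameters satisfy
$$h_K\le A\,h_{K'}+\delta\operatorname{dist}(K,K')\quad\text{for all cells }K\text{ and all boundary cells }K'. \tag{2}$$
Here $\delta$ is small but fixed and $A\ge1$ is arbitrary. For Lagrange elements of any fixed degree, Theorem 6 shows that discrete harmonic functions satisfy
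$$c^{-1}\|u_h\|_{L^2(\partial\Omega)}\le\|u_h\|_{H^{1/2}(\Omega)}\le c\sqrt A\,\|u_h\|_{L^2(\partial\Omega)},$$
together with the weighted $H^1$ bound. Convexity is not needed, and the domain enters $c$ and $\delta$ only through its Lipschitz character. A discrete Rellich inequality follows (Corollary 10).

- *Convergence on locally refined meshes.* On such meshes, with $A$ fixed and maximal cell size tending to zero, the discrete controls converge for every $u_d\in L^2(\Omega)$ (Theorem 12).

- *Error estimates in terms of the number of cells.* Let $u_d$ belong to the space $Y\supset H^1(\Omega)$ of sums of an $H^1$ function and a harmonic function with $L^2$ boundary values. For every $0<s\le\frac12$ with $s<\lambda_\Omega-\frac12$, Theorem 13 provides meshes on which linear elements give
$$\|\bar q-\bar q_h\|_{L^2(\partial\Omega)}\le cN^{-s}\|u_d\|_Y .$$
Hence the order is $\frac12$ on every convex polyhedron, regardless of its edge angles and without logarithmic factors.

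- *Lower bounds.* On the class $Y$, no linear control space of dimension $N$ achieves an order above $\frac12$ (Theorem 18). On convex polyhedra, meshing the whole volume therefore costs nothing in the order. For $\omega_\Omega>\pi$ and no control constraints, the exponent $\lambda_\Omega-\frac12$ is the limit for shape regular meshes.

The natural duality argument for the first result would use the shift from $H^{-1/2}$ to $H^{3/2}$, whose constant is not controlled by the Lipschitz character (Jerison and Kenig 1995, 2026). Instead, we extend the Galerkin residual to $\mathbb R^3$ so that it annihilates affine functions, and we take its Newton potential. This potential is harmonic outside $\Omega$, so Dahlberg's theorem on the exterior side controls its trace.

Splitting off a Newton potential is standard in the continuous theory. Our local energy estimates follow Nitsche and Schatz (1974) and Demlow et al (2011). Smallness conditions on the gradient of the mesh size, related to (2), appear in Demlow and Stevenson (2011) and Demlow et al (2012). The graded meshes combine boundary concentration (Khoromskij and Melenk 2003; Pfefferer and Winkler 2019) with isotropic edge grading (Apel et al 1996).

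Section 2 contains the continuous estimates and Section 3 the optimality conditions. The discrete Dahlberg theorem is proved in Section 4 and applied to the control problem in Section 5. Section 6 gives the lower bounds.

## 2 Trace estimates and weighted regularity results

Let $\Gamma=\partial\Omega$. The norm and inner product of $L^2(M)$ are $\|\cdot\|_M$ and $(\cdot,\cdot)_M$, and the index is omitted for $M=\Omega$. We write $a\sim b$ if $c^{-1}a\le b\le ca$. The distances to $\Gamma$, to the edges and to the vertices are $\rho\le r\le R$. The *Lipschitz character* of a domain consists of its diameter and of the number, size and Lipschitz constants of the coordinate cylinders covering its boundary.

We use the seminorm
$$|v|_{H^{1/2}(M)}^2=\int_M\int_M\frac{|v(x)-v(y)|^2}{|x-y|^{4}}\,dx\,dy .$$
If $\operatorname{diam}M\le ct$ and $|M|\ge t^3/c$, Jensen's inequality gives, for the mean value $v_M$,

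$$\|v-v_M\|_M^2\le ct\,|v|_{H^{1/2}(M)}^2. \tag{3}$$

For sets $M_i\subset M$ with bounded overlap we have $\sum_i|v|^2_{H^{1/2}(M_i)}\le c|v|^2_{H^{1/2}(M)}$.

**Proposition 1.** *Let $D$ be a bounded Lipschitz domain with connected boundary and let $v\in H^1(D)$ be harmonic. Then*

$$c^{-1}\|v\|_{\partial D}\le\|v\|_{H^{1/2}(D)}\le c\|v\|_{\partial D}. \tag{4}$$

*If the trace of $v$ belongs to $H^1(\partial D)$, then*

$$\|v\|_{H^{3/2}(D)}+\|\partial_nv\|_{\partial D}\le c\|v\|_{H^1(\partial D)}. \tag{5}$$

*The constants depend only on the Lipschitz character of $D$.*

*Proof.* See Dahlberg (1980), Jerison and Kenig (1981), and Jerison and Kenig (1995, Sections 4 and 5). A recent exposition of Dahlberg's theorem is Jerison and Kenig (2026, Theorem 4.1). ∎

By (4) and density, harmonic extension defines a bounded operator $S\colon L^2(\Gamma)\to H^{1/2}(\Omega)$. We understand (1b) as $u=Sq$. On convex domains this is the usual very weak solution.

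For $f\in L^2(\Omega)$ consider

$$z\in H_0^1(\Omega),\qquad -\Delta z=f\ \text{ in }\Omega. \tag{6}$$

Subtracting the Newton potential of $f$ and using (5), we find $z\in H^{3/2}(\Omega)$ and $\partial_nz\in L^2(\Gamma)$. By Green's formula, the adjoint of $S\colon L^2(\Gamma)\to L^2(\Omega)$ is

$$S^*f=-\partial_nz. \tag{7}$$

In the rest of this section, constants may depend on the particular polyhedron. Note that $\lambda_\Omega>\frac12$ and $\lambda_\Omega\ne1$. For a vertex $v$, define $\Lambda_v>0$ by requiring $\Lambda_v(\Lambda_v+1)$ to be the first Dirichlet eigenvalue of the spherical cross section of $\Omega$ at $v$. Let $\Lambda_\Omega=\min_v\Lambda_v$ and
$$\mathcal Dz=|\nabla^2z|+r^{-1}|\nabla z| .$$

**Proposition 2.** *Let $1-\lambda_\Omega<a\le b\le1$, $b>\frac12-\Lambda_\Omega$ and $w=r^aR^{b-a}$. Then the solution of (6) satisfies $\|w\,\mathcal Dz\|\le c\|wf\|$.*

*Proof.* Apply Maz'ya and Rossmann (2010, Lemma 4.3.1 and Corollary 4.1.10) with $l=p=2$, vertex weights $b$ and edge weights $a$. This gives the estimate with an additional term $\|z\|$ on the right. By Hardy's inequality, $\|z\|\le c\|\rho f\|\le c\|wf\|$. ∎

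We fix exponents with

$$0<\mu\le\nu<1,\qquad 1-\mu<\lambda_\Omega-\tfrac12,\qquad 1-\nu<\Lambda_\Omega, \tag{8}$$

and set $m=r^\mu R^{\nu-\mu}$. The data space is
$$Y=H^1(\Omega)+S(L^2(\Gamma)),\qquad \|f\|_Y=\inf\{\|f_1\|_{H^1(\Omega)}+\|g\|_\Gamma: f=f_1+Sg\}.$$
Thus $H^1(\Omega)\hookrightarrow Y\hookrightarrow H^{1/2}(\Omega)$. For $f\in Y$ we will bound $\nabla^2z$ on planes parallel to the faces. We begin with the model cylinders $Z^t=\{(x',x_3):|x'|<t,\ 0<x_3<t\}$, whose bases are denoted by $\Gamma^t$.

**Lemma 3.** *Let $z,f_1,u\in H^1(Z^2)$ satisfy $-\Delta z=f_1+u$ and $\Delta u=0$ in $Z^2$, and $z=0$ on $\Gamma^2$. Then*
$$\operatorname*{ess\,sup}_{0<t<1}\big(\|\nabla z(\cdot,t)\|_{\Gamma^1}+\|\nabla^2z(\cdot,t)\|_{\Gamma^1}\big)\le c\big(\|\nabla z\|_{Z^2}+\|f_1\|_{H^1(Z^2)}+\|u\|_{Z^2}+\|u\|_{\Gamma^2}\big).$$

*Proof.* Let $g=\chi u|_{\Gamma^2}$, where $\chi\in C_c^\infty(\Gamma^2)$ equals one on $\Gamma^{7/4}$. With the Fourier transform in $x'$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, define $v$ and $z_0$ on the upper half space by
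$$\hat v=e^{-x_3\langle\xi\rangle}\hat g,\qquad \hat z_0=\frac{x_3}{2\langle\xi\rangle}\,\hat v .$$
Then $v\in H^1$, $\Delta v=v$ and $-\Delta z_0=v-z_0$. For $x_3=0$ we have $v=g$ and $z_0=0$. By Plancherel's theorem, $c\|g\|_{\mathbb R^2}$ bounds $\|v\|_{L^2}$, $\|z_0\|_{H^1}$, and the left-hand side of the assertion with $z_0$ in place of $z$.

The function $u-v$ vanishes on $\Gamma^{7/4}$ and satisfies $-\Delta(u-v)=v$. Caccioppoli's inequality gives
$$\|u-v\|_{H^1(Z^{3/2})}\le c(\|u\|_{Z^2}+\|g\|_{\mathbb R^2}).$$
Finally, $z-z_0$ vanishes on $\Gamma^2$, and
$$-\Delta(z-z_0)=f_1+(u-v)+z_0\in H^1(Z^{3/2}).$$
Local regularity at a flat boundary bounds $\|z-z_0\|_{H^3(Z^1)}$ by the right-hand side of the assertion. It remains to take traces on the planes $x_3=t$. ∎

Since $\Omega$ is a polyhedron, there is $0<\varepsilon<\frac1{100}$ such that $\Omega\cap B(y,8\varepsilon r(y))$ is a half ball for every $y\in\Gamma$ with $r(y)>0$. A Whitney covering of the faces gives cylinders $Z_j\subset\Omega$ with base center $y_j\in\Gamma$, and with radius and height $t_j=\varepsilon r(y_j)$. Their bases cover the open faces, and the doubled cylinders $2Z_j$ have bounded overlap. On $2Z_j$, each of $r$, $R$ and $m$ is comparable to its value at $y_j$.

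Let $Z_j(t)$ be the cross section of $Z_j$ at height $t$. On it $\rho=t$. Outside $\bigcup_jZ_j$ we have $\rho\ge\varepsilon r/2$.

**Theorem 4.** *Assume (8). The solution of (6) satisfies*

$$\|m^{1/2}\mathcal Dz\|\le c\|m^{1/2}f\|. \tag{9}$$

*If $f\in Y$, then*

$$\|mr^{-1/2}\mathcal Dz\|^2+\sum_j\operatorname*{ess\,sup}_{0<t<t_j}\|m\,\mathcal Dz\|_{Z_j(t)}^2\le c\|f\|_Y^2. \tag{10}$$

*Proof.* By (8), Proposition 2 applies with $(a,b)=(\mu-\frac12,\nu-\frac12)$. It also applies with the larger exponents $(\frac\mu2,\frac\nu2)$, which gives (9).

Since $\mu>0$, we have $mr^{-1/2}\le c\rho^{-\theta}$ for some $\theta\in(0,\frac12)$. The fractional Hardy inequality (Grisvard 1985, Theorem 1.4.4.3) yields $\|mr^{-1/2}v\|\le c\|v\|_{H^{1/2}(\Omega)}$. Together with Proposition 2, this bounds the first term in (10).

For the second term let $f=f_1+u$ with $u=Sg$. By linearity and density we may assume $g\in H^{1/2}(\Gamma)$. We scale Lemma 3 to $2Z_j$, square, multiply by $m(y_j)^2$ and sum. The sum in (10) is then bounded by
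$$c\big(\|mr^{-3/2}\nabla z\|^2+\|mr^{-1/2}f_1\|^2+\|\nabla f_1\|^2+\|mr^{-1/2}u\|^2+\|g\|_\Gamma^2\big).$$
By the preceding estimates and (4), this is at most $c(\|f_1\|^2_{H^1(\Omega)}+\|g\|_\Gamma^2)$. ∎

## 3 Optimal control problem

Let $u_d\in L^2(\Omega)$, let $Q_{\rm ad}\subset L^2(\Gamma)$ be the set of controls satisfying (1c), and let $j(q)=J(q,Sq)$. We identify the derivative of $j$ with the function
$$j'(q)=\alpha q+S^*(Sq-u_d)\in L^2(\Gamma).$$

**Proposition 5.** *The functional $j$ has a unique minimizer $\bar q$ in $Q_{\rm ad}$. It is characterized by $(j'(\bar q),q-\bar q)_\Gamma\ge0$ for all $q\in Q_{\rm ad}$. Let $\bar u=S\bar q$, and let $\bar z$ solve (6) with $f=\bar u-u_d$. Then*

$$j'(\bar q)=\alpha\bar q-\partial_n\bar z,\qquad \bar q=P_{[q_a,q_b]}\big(\alpha^{-1}\partial_n\bar z\big),\qquad \sqrt\alpha\,\|\bar q\|_\Gamma\le\|u_d\|, \tag{11}$$

*where $P_{[q_a,q_b]}$ is the pointwise projection.*

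*Proof.* The functional is continuous and strongly convex, and $Q_{\rm ad}$ is closed and convex. This gives existence, uniqueness and the variational inequality. The two identities follow from it and from (7). The bound follows from $j(\bar q)\le j(0)$. ∎

## 4 Discretization estimates for the state equation on locally refined meshes

Let $\mathcal T_h$ be a conforming, shape regular tetrahedral mesh. We write $h$ for the function that equals $h_K=\operatorname{diam}K$ on the cell $K$, and $\omega_K$ for the union of the cells touching $K$. Let $\widehat V_h$ be the Lagrange space of degree $k\ge1$, let $V_h=\widehat V_h\cap H^1_0(\Omega)$, and let $V_h^\partial$ be the space of traces of $\widehat V_h$.

For $q_h\in V_h^\partial$, the discrete harmonic extension $S_hq_h\in\widehat V_h$ has trace $q_h$ and satisfies
$$(\nabla S_hq_h,\nabla\varphi_h)=0\quad\text{for all }\varphi_h\in V_h .$$
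For $q\in L^2(\Gamma)$ we set $S_hq=S_hP_h^\partial q$, where $P_h^\partial$ is the $L^2(\Gamma)$ projection onto $V_h^\partial$.

*In this section $c$ depends only on the Lipschitz character of $\Omega$, the shape regularity constant and $k$.*

The operator $\Pi\colon H^1(\Omega)\to\widehat V_h$ of Scott and Zhang (1990) preserves boundary values from $V_h^\partial$. Since it reproduces affine functions, it satisfies

$$h_K^{-1}\|v-\Pi v\|_K+\|\nabla(v-\Pi v)\|_K\le c\min_{\xi\in\mathbb R^3}\|\nabla v-\xi\|_{\omega_K}. \tag{12}$$

Together with (3) this gives

$$\|h^{-1/2}\nabla(v-\Pi v)\|^2\le c\sum_K|\nabla v|^2_{H^{1/2}(\omega_K)}\le c|\nabla v|^2_{H^{1/2}(\Omega)}. \tag{13}$$

Let $E_h\colon V_h^\partial\to\widehat V_h$ be the extension by zero at the interior nodes. Then $E_hq_h$ is supported on the boundary cells, and

$$\|\nabla E_hq_h\|_K^2+h_K^{-2}\|E_hq_h\|_K^2\le ch_K^{-1}\|q_h\|^2_{\Gamma\cap\overline{\omega_K}}. \tag{14}$$

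Suppose that (2) holds with $A\ge1$ and $0<\delta\le1$. We set $\kappa=A/\delta$ and define the regularized distance
$$\tilde\rho(x)=\min\{\operatorname{dist}(x,K')+\kappa h_{K'}: K'\text{ a boundary cell}\}.$$
This function has Lipschitz constant one, and

$$\rho\le\tilde\rho,\qquad h\le\delta\tilde\rho,\qquad \tilde\rho\le\kappa h\ \text{ on boundary cells}. \tag{15}$$

**Theorem 6.** *There is $\delta_0>0$, depending only on the Lipschitz character of $\Omega$, the shape regularity constant and $k$, with the following property. If (2) holds with $\delta=\delta_0$ and some $A\ge1$, then*
$$\|S_hq_h\|_{H^{1/2}(\Omega)}+\|\tilde\rho^{1/2}\nabla S_hq_h\|+\|\tilde\rho^{1/2}\nabla Sq_h\|\le c\sqrt A\,\|q_h\|_\Gamma\quad\text{for all }q_h\in V_h^\partial .$$
*The converse estimate $\|q_h\|_\Gamma\le c\|S_hq_h\|_{H^{1/2}(\Omega)}$ holds on every shape regular mesh.*

**Remark 1.** Condition (2) with $\delta=\delta_0$ covers the following meshes.

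(a) Suppose that $h_K\le Ch_{K'}(1+\operatorname{dist}(K,K')/h_{K'})^\gamma$ with some $0\le\gamma<1$, for all cells $K$ and all boundary cells $K'$. Then Young's inequality gives (2) with $A=A(C,\gamma,\delta_0)$. Quasi-uniform meshes correspond to $\gamma=0$.

(b) Take an arbitrary shape regular mesh. Let $\eta$ be the continuous piecewise linear function whose nodal values are the largest diameters of the adjacent cells. Then $\eta\sim h$ and $|\nabla\eta|\le c$, so $\eta$ has Lipschitz constant at most $c$ on $\overline\Omega$. After $n$ uniform refinements (Bey 1995), the shape regularity is bounded independently of $n$ and the cell diameters are comparable to $2^{-n}\eta$. Hence (2) holds with $A=c$ and $\delta=c2^{-n}$, and a fixed $n$ suffices.

The proof of Theorem 6 rests on three lemmas. The first is a Caccioppoli inequality.

**Lemma 7.** *Let $X=V_h$ or $X=H^1_0(\Omega)$, let $F\in L^2(\Omega)^3$, and let $w\in X$ satisfy $(\nabla w,\nabla\varphi)=(F,\nabla\varphi)$ for all $\varphi\in X$. Let $\psi\ge0$ be Lipschitz continuous, $\psi_K=\max_{\overline K}\psi$ and $L_K=\|\nabla\psi\|_{L^\infty(K)}$. Then*
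$$\|\psi\nabla w\|^2\le c\sum_K\big(\psi_K^2\|F\|_K^2+L_K^2\|w\|_K^2\big).$$

*Proof.* For $X=H_0^1(\Omega)$, test with $\psi^2w$. For $X=V_h$, test with the Lagrange interpolant $i_h(\psi^2w)$. On $K$ it equals $\psi_K^2w+\eta_K$, where $\eta_K=i_h((\psi^2-\psi_K^2)w)$. Since $|\psi^2-\psi_K^2|\le2\psi_KL_Kh_K$ on $K$, inverse estimates give $\|\nabla\eta_K\|_K\le c\psi_KL_K\|w\|_K$. The equation becomes
$$\sum_K\psi_K^2\|\nabla w\|_K^2=\sum_K\big(\psi_K^2(F,\nabla w)_K+(F-\nabla w,\nabla\eta_K)_K\big),$$
and Young's inequality yields the claim. ∎

In the next lemma it is essential that the factor in front of the seminorm does not depend on $\kappa$.

**Lemma 8.** *Let (2) hold with $\delta\le\frac1{30}$. Let $q_h\in V_h^\partial$, and let $v=Sq_h$ or $v=S_hq_h$. Then*
$$\|\tilde\rho^{1/2}\nabla v\|\le c\big(|v|_{H^{1/2}(\Omega)}+\sqrt\kappa\,\|q_h\|_\Gamma\big).$$

*Proof.* If $\max_{\overline\Omega}\tilde\rho>3\operatorname{diam}\Omega$, then $\max\tilde\rho\le\frac32\min\tilde\rho$ on $\overline\Omega$. The claim then follows from $\|\nabla v\|\le\|\nabla E_hq_h\|$, (14) and (15). So assume $\tilde\rho\le3\operatorname{diam}\Omega$. We proceed in three steps.

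1. Choose a maximal family of points $x_i\in\overline\Omega$ such that the balls $B(x_i,\tilde\rho(x_i)/100)$ are disjoint. Put $\tau_i=\tilde\rho(x_i)/20$ and $B_i=B(x_i,\tau_i)$. As $\tilde\rho$ has Lipschitz constant one, the $B_i$ cover $\overline\Omega$, the balls $10B_i$ have bounded overlap, and $10\tau_i\le\tilde\rho\le30\tau_i$ on $10B_i$. By (15), cells meeting $10B_i$ satisfy $h_K\le\tau_i$, and the boundary cells among them satisfy $h_K\ge\tau_i/\kappa$.

   Let $M_i=\Omega\cap6B_i$ and $\Gamma_i=\Gamma\cap5B_i$, and let $a_i$ be the mean of $v$ over $M_i$. If $4B_i$ does not meet $\Gamma$, set $b_i=a_i$. Otherwise $|\Gamma_i|\ge\tau_i^2/c$, and we let $b_i$ be the mean of $q_h$ over $\Gamma_i$.

2. Put $g_h=E_h(q_h-b_i)$. Apply Lemma 7 to $w=v-b_i-g_h$ and $F=-\nabla g_h$. As $\psi$ take a cutoff that equals one on $B_i$, vanishes outside $2B_i$ and has Lipschitz constant $1/\tau_i$. Only cells meeting $2B_i$ contribute, and their patches lie in $5B_i$.

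   If $4B_i\cap\Gamma=\emptyset$, then $g_h$ vanishes on these cells. Otherwise we use (14) and $\|q_h-b_i\|_{\Gamma_i}\le\|q_h\|_{\Gamma_i}$. In both cases
$$\tau_i\|\nabla v\|^2_{\Omega\cap B_i}\le c\big(\kappa\|q_h\|^2_{\Gamma_i}+\tau_i^{-1}\|v-a_i\|^2_{M_i}+\tau_i^2|a_i-b_i|^2\big).$$

3. The last term is nonzero only in the second case. We apply the trace inequality $\|\phi\|_\Gamma^2\le c\|\phi\|\,\|\phi\|_{H^1(\Omega)}$ to $v-a_i$ multiplied by a cutoff between $5B_i$ and $6B_i$. For $0<\epsilon\le1$ this gives
$$\tau_i^2|a_i-b_i|^2\le c\|v-a_i\|^2_{\Gamma_i}\le\epsilon\tau_i\|\nabla v\|^2_{M_i}+c\epsilon^{-1}\tau_i^{-1}\|v-a_i\|^2_{M_i}.$$
By (3), $\tau_i^{-1}\|v-a_i\|^2_{M_i}\le c|v|^2_{H^{1/2}(M_i)}$. Summation over $i$ yields
$$\|\tilde\rho^{1/2}\nabla v\|^2\le c\kappa\|q_h\|^2_\Gamma+c\epsilon^{-1}|v|^2_{H^{1/2}(\Omega)}+c\epsilon\|\tilde\rho^{1/2}\nabla v\|^2 .$$
A small $\epsilon$, independent of $\kappa$, allows us to absorb the last term. ∎

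The third lemma replaces the duality argument.

**Lemma 9.** *On every shape regular mesh and for all $q_h\in V_h^\partial$, the function $u_h=S_hq_h$ satisfies*
$$\|u_h-Sq_h\|_{H^{1/2}(\Omega)}\le c\|h^{1/2}\nabla u_h\|.$$

*Proof.* Let $\dot H^1=\{\varphi\in L^6(\mathbb R^3):\nabla\varphi\in L^2(\mathbb R^3)^3\}$. By (12) and the Riesz theorem there is $W\in\dot H^1$ with
$$(\nabla W,\nabla\varphi)_{\mathbb R^3}=(\nabla u_h,\nabla(\varphi-\Pi\varphi))_\Omega\quad\text{for all }\varphi\in\dot H^1 .$$
Write $\eta=\|h^{1/2}\nabla u_h\|$. By (13), the right-hand side is at most $c\eta\,|\nabla\varphi|_{H^{1/2}(\mathbb R^3)}$. Choose $\hat\varphi=|\xi|^{-1}\hat W$ for $\epsilon<|\xi|<1/\epsilon$ and $\hat\varphi=0$ elsewhere, and let $\epsilon\to0$. We obtain $\int|\xi||\hat W|^2\,d\xi\le c\eta^2$. With the Sobolev inequality this gives
$$|W|_{H^{1/2}(\mathbb R^3)}+\|W\|_{L^3(\mathbb R^3)}\le c\eta .$$

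Such a bound does not by itself control a trace. However, test functions supported outside $\overline\Omega$ show that $W$ is harmonic there. The boundary $\Gamma$ is covered by the boundaries of finitely many Lipschitz domains $D_i\subset\mathbb R^3\setminus\overline\Omega$, namely the exterior parts of the coordinate cylinders. Their number and their Lipschitz characters are controlled by the character of $\Omega$. The first inequality of (4), applied on each $D_i$, yields
$$\|W\|_\Gamma\le c\sum_i\|W\|_{H^{1/2}(D_i)}\le c\eta .$$

For $\varphi\in H_0^1(\Omega)$ we have $\Pi\varphi\in V_h$, and hence $(\nabla W,\nabla\varphi)=(\nabla u_h,\nabla\varphi)$. Thus $u_h-W$ is harmonic in $\Omega$, which means that
$$u_h-Sq_h=W-S(W|_\Gamma).$$
The second inequality of (4) now gives the assertion. ∎

*Proof of Theorem 6.* Let $u_h=S_hq_h$ and $\delta\le\frac1{30}$. From (4), Lemma 9, (15) and Lemma 8 we get
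$$\|u_h\|_{H^{1/2}(\Omega)}\le c\|q_h\|_\Gamma+c\sqrt\delta\,\|\tilde\rho^{1/2}\nabla u_h\|\le c_*\sqrt A\,\|q_h\|_\Gamma+c_*\sqrt\delta\,\|u_h\|_{H^{1/2}(\Omega)},$$
where $c_*$ is independent of $A$ and $\delta$. For $\delta_0=\min(\frac1{30},\frac1{4c_*^2})$ the last term can be absorbed. Lemma 8 and (4) then give the two weighted bounds.

For the converse, an inverse estimate and (3) show that $h_K\|\nabla u_h\|_K^2\le c|u_h|^2_{H^{1/2}(K)}$. Hence (4) and Lemma 9 imply
$$\|q_h\|_\Gamma\le c\|Sq_h\|_{H^{1/2}(\Omega)}\le c\|u_h\|_{H^{1/2}(\Omega)}.\qquad∎$$

We record two consequences for discrete variational normal traces. For $u_h=S_hq_h$, this trace $\partial_n^hu_h\in V_h^\partial$ is defined by $(\partial_n^hu_h,g_h)_\Gamma=(\nabla u_h,\nabla S_hg_h)$ for all $g_h\in V_h^\partial$. For the Ritz approximation $z_h\in V_h$ of (6) it is $\partial_n^hz_h=-S_h^*f$.

Let $g\in L^2(\Gamma)$, $g_h=P_h^\partial g$ and $e=Sg_h-S_hg_h$. Then $e\in H_0^1(\Omega)$ and $(\nabla e,\nabla v_h)=0$ for all $v_h\in V_h$. With (7) we obtain

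$$((S-S_h)g,f)=(g,P_h^\partial\partial_nz-\partial_nz)_\Gamma+(\nabla e,\nabla(z-v_h))\quad\text{for all }v_h\in V_h. \tag{16}$$

**Corollary 10.** *Let (2) hold with $\delta=\delta_0$. Then the Rellich inequality*
$$\|\partial_n^hS_hq_h\|_\Gamma\le c\sqrt A\,\|q_h\|_{H^1(\Gamma)}$$
*holds for all $q_h\in V_h^\partial$. Moreover, the solution of (6) satisfies*
$$\|\partial_nz-\partial_n^hz_h\|_\Gamma\le\|\partial_nz-P_h^\partial\partial_nz\|_\Gamma+c\sqrt A\inf_{v_h\in V_h}\|\tilde\rho^{-1/2}\nabla(z-v_h)\|.$$

*Proof.* Let $u=Sq_h$. Since $\Pi u-S_hq_h\in V_h$, we have
$$(\partial_n^hS_hq_h,g_h)_\Gamma=(\partial_nu,g_h)_\Gamma+(\nabla(\Pi u-u),\nabla S_hg_h).$$
The first estimate follows from (5), (13), (15) and Theorem 6. The second follows from (16), because Theorem 6 gives $\|\tilde\rho^{1/2}\nabla e\|\le c\sqrt A\|g\|_\Gamma$. ∎

## 5 Discretization of the optimal control problem

In this section $k=1$, and constants may also depend on $\alpha$ and $A$. Let $j_h(q)=J(q,S_hq)$. The discrete control $\bar q_h$ is the minimizer of $j_h$ over $Q_{\rm ad}$ (variational discretization) or over $Q_{\rm ad}\cap V_h^\partial$ (cellwise linear discretization). All results below hold for both choices.

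Let $\varphi_y$ be the hat functions of the boundary nodes $y$. For $v\in L^2(\Gamma)$ set $v_y=(v,\varphi_y)_\Gamma/(1,\varphi_y)_\Gamma$. We use the quasi-interpolant $\pi_hv=\sum_yv_y\varphi_y$ of Carstensen (1999), which maps $Q_{\rm ad}$ into itself, and the quantity
$$\operatorname{osc}_h(v)^2=\sum_y\min_{a\in\mathbb R}\int_\Gamma(v-a)^2\varphi_y .$$
The minima are attained at $a=v_y$. Since $\sum_y\varphi_y=1$ and $(v-v_y,\varphi_y)_\Gamma=0$, we have

$$\|v-P_h^\partial v\|_\Gamma\le\|v-\pi_hv\|_\Gamma\le\operatorname{osc}_h(v),\qquad |(w,v-\pi_hv)_\Gamma|\le\operatorname{osc}_h(w)\operatorname{osc}_h(v). \tag{17}$$

The next lemma follows the argument of Pfefferer and Vexler (2024, Section 5).

**Lemma 11.** *Let (2) hold with $\delta=\delta_0$, and let $T=S-S_h$. Then*
$$\|\bar q-\bar q_h\|_\Gamma\le c\big(\operatorname{osc}_h(\partial_n\bar z)+\|T^*(\bar u-u_d)\|_\Gamma+\|S_h^*T\bar q\|_\Gamma\big).$$

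*Proof.* Let $p=\bar q$ for the variational and $p=\pi_h\bar q$ for the cellwise linear discretization. Strong convexity and the two variational inequalities give
$$\alpha\|p-\bar q_h\|^2_\Gamma\le(j_h'(p),p-\bar q_h)_\Gamma\le(j_h'(p)-j'(\bar q),p-\bar q_h)_\Gamma+(j'(\bar q),p-\bar q)_\Gamma .$$
By (11), $\bar q$ and $j'(\bar q)$ are Lipschitz functions of $\partial_n\bar z$. Hence (17) shows that
$$\|p-\bar q\|_\Gamma^2+|(j'(\bar q),p-\bar q)_\Gamma|\le c\operatorname{osc}_h(\partial_n\bar z)^2 .$$
Theorem 6 gives $\|j_h'(p)-j_h'(\bar q)\|_\Gamma\le c\|p-\bar q\|_\Gamma$. Finally,
$$j'(\bar q)-j_h'(\bar q)=T^*(\bar u-u_d)+S_h^*T\bar q,$$
and Young's inequality yields the claim. ∎

### 5.1 General locally refined meshes

**Theorem 12.** *Let $u_d\in L^2(\Omega)$. Consider uniformly shape regular meshes satisfying (2) with $\delta=\delta_0$ and a common constant $A$. Then*
$$\|\bar q-\bar q_h\|_\Gamma\le c\Big(\operatorname{osc}_h(\partial_n\bar z)+\inf_{v_h\in V_h}\|\tilde\rho^{-1/2}\nabla(\bar z-v_h)\|+\|\bar u-S_h\bar q\|\Big),$$
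*where $c$ depends on $\Omega$ only through its Lipschitz character. The right-hand side tends to zero as $\max_Kh_K\to0$.*

*Proof.* The estimate follows from Lemma 11, Corollary 10, (17) and Theorem 6.

Let $z$ solve (6) with an arbitrary $f\in L^2(\Omega)$. The seminorm $\operatorname{osc}_h$ is bounded by the $L^2(\Gamma)$ norm and tends to zero on continuous functions. Hence $\operatorname{osc}_h(\partial_nz)\to0$. The sum in (13) involves only pairs of points at distance at most $c\max_Kh_K$. Since $z\in H^{3/2}(\Omega)$, dominated convergence gives $\|\tilde\rho^{-1/2}\nabla(z-\Pi z)\|\to0$.

This settles the first two terms, and by Corollary 10 it shows that $S_h^*f\to S^*f$ for every $f$. Thus $S_h\bar q\to\bar u$ weakly in $L^2(\Omega)$. The convergence is strong, because $S_h\bar q$ is bounded in $H^{1/2}(\Omega)$. ∎

### 5.2 Meshes graded towards faces, edges and vertices

Fix $0<s\le\frac12$ with $s<\lambda_\Omega-\frac12$. Choose $\mu$ and $\nu$ as in (8) such that, in addition,
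$$s<1-\mu<2s .$$
On a convex domain one can take $s=\frac12$ and $\mu=\nu$ slightly below $\frac12$. For $0<H\le1$, let $\ell(x)>0$ be the solution of

$$\ell=H\,(r+\ell)^\mu(R+\ell)^{\nu-\mu}. \tag{18}$$

It exists and is unique, since the right-hand side divided by $\ell$ decreases strictly from $\infty$ to $0$. We set
$$\sigma=\rho+\ell,\qquad \mathfrak h=\ell^{3/5}\sigma^{2/5},$$
and consider shape regular meshes with

$$h_K\sim\mathfrak h(x)\quad\text{for all }K\in\mathcal T_h,\ x\in\overline K. \tag{19}$$

Thus $\ell$ is the mesh size on the boundary. The exponent $\frac25$ exceeds $\frac13$, which keeps the number of interior cells small. It is less than $\frac12$, which keeps their contribution to the error small. From now on, constants may depend on $\Omega$, $s$, $\mu$, $\nu$ and the constants in (19), but not on $H$.

**Theorem 13.** *Let $0<s\le\frac12$, $s<\lambda_\Omega-\frac12$ and $u_d\in Y$. Uniformly shape regular meshes with (19) exist for all $0<H\le1$. Any such mesh has $N\le cH^{-1/s}$ cells, and*
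$$\|\bar q-\bar q_h\|_\Gamma\le cH\|u_d\|_Y\le cN^{-s}\|u_d\|_Y .$$
*In particular, the order $N^{-1/2}$ is attained on every convex polyhedron.*

We first collect properties of the weights. Implicit differentiation of (18) gives

$$|\nabla\ell|\le\frac{\nu}{1-\nu}\,\frac{\ell}{r+\ell}. \tag{20}$$

Moreover, $\ell\le\mathfrak h\le\sigma\le r+\ell$ and $\mathfrak h^2\le\ell\sigma$. Hence $\ell$, $\sigma$ and $\mathfrak h$ are Lipschitz continuous uniformly in $H$, and their logarithms have gradients bounded by $c/\mathfrak h$. Under (19), each of them is comparable to a constant on every patch $\omega_K$. By (20), $\ell\sim\ell(y_j)$ on $Z_j$.

Let $d=\min(r,\ell)$. Since $(R+\ell)/R\le(r+\ell)/r$, equation (18) implies $Hm\le\ell\le Hm\,(r+\ell)/r$. It also shows that $\ell$ is bounded on $\Omega$ uniformly in $H$. Therefore

$$\tfrac12d\le Hm\le\ell\le cH. \tag{21}$$

Finally, let $\zeta=\ell^{1/5}\sigma^{-6/5}$. Then $\zeta\le1/\sigma\le1/\ell$, and $\int_0^\infty a^{1/5}(t+a)^{-6/5}dt=5$ for every $a>0$. Consequently,

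$$\zeta\le\frac c{r+\ell}\ \text{ outside }\bigcup_jZ_j,\qquad \int_0^{t_j}\sup_{Z_j(t)}\zeta\,dt\le c\min\Big(1,\frac{t_j}{\ell(y_j)}\Big). \tag{22}$$

**Lemma 14.** *Uniformly shape regular meshes with (19) exist. Any such mesh satisfies (2) with $\delta=\delta_0$ and $A\le c$. Moreover, $\sigma\le c\tilde\rho$ and $N\le cH^{-1/s}$.*

*Proof.* Start from a fixed mesh that is admissible for bisection in the sense of Stevenson (2008). As long as there is a cell with $h_K>\min_{\overline K}\mathfrak h$, bisect it and restore conformity. Every cell $K'$ created in such a step satisfies $h_K+\operatorname{dist}(K,K')\le ch_{K'}$ (Stevenson 2008, Theorems 5.1 and 5.2). Since $\mathfrak h$ is Lipschitz continuous, it follows that $\mathfrak h\le ch_{K'}$ on $K'$. The same bound holds on the initial cells. As $\min\mathfrak h>0$, the process terminates, and the final mesh satisfies (19).

Now let a mesh with (19) be given. Let $K'$ be a boundary cell and $y\in\overline{K'}\cap\Gamma$, so that $\sigma(y)=\ell(y)\sim h_{K'}$. For $x\in\overline\Omega$ put $\vartheta=1+|x-y|/\ell(y)$. The Lipschitz functions $r+\ell$, $R+\ell$ and $\sigma$ grow from $y$ to $x$ by a factor of at most $c\vartheta$. Hence
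$$\sigma(x)\le c\,h_{K'}\vartheta,\qquad \ell(x)\le c\,h_{K'}\vartheta^\nu,\qquad \mathfrak h(x)\le c\,h_{K'}\vartheta^{(3\nu+2)/5}.$$
The last bound and Remark 1(a) give (2). The first gives $\sigma\le c\tilde\rho$.

To count the cells we use $\mathfrak h^{-3}=\ell^{-2}\zeta$, then (22), then $1/s\ge2$, and finally (18):
$$\begin{aligned}N\le c\int_\Omega\ell^{-2}\zeta&\le c\int_\Omega\ell^{-2}(r+\ell)^{-1}\le c\int_\Omega\ell^{-1/s}(r+\ell)^{1/s-3}\\&\le cH^{-1/s}\int_\Omega r^{(1-\mu)/s-3}R^{-(\nu-\mu)/s}.\end{aligned}$$
The exponent of $r$ lies in $(-2,-1)$, and the two exponents add up to $(1-\nu)/s-3>-3$. So the last integral is finite. ∎

The next lemma collects the approximation properties of these meshes.

**Lemma 15.** *Let $z$ solve (6), and set $G=d\,\mathcal Dz$ and $\mathcal E^2=\int_\Omega(\zeta+r^{-1})G^2$. Then*

$$\|\nabla(z-\Pi z)\|_K\le c\|\mathfrak h\ell^{-1}G\|_{\omega_K}\ \text{ for all }K,\qquad \operatorname{osc}_h(\partial_nz)\le c\,\mathcal E, \tag{23}$$

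$$\|\ell^{-1/2}G\|+\mathcal E\le c\|\ell^{1/2}f\|,\qquad \mathcal E\le cH\|f\|_Y\ \text{ if }f\in Y. \tag{24}$$

*Proof.* If $r\ge\ell$ on $\omega_K$, then $d=\ell$ there, and the first estimate follows from (12) and Poincaré's inequality. Otherwise $\mathfrak h\sim\ell$ and $r\le c\ell$ on $\omega_K$. Then $|\nabla z|\le cG$ on $\omega_K$, and we use (12) with $\xi=0$.

For the oscillation, let $\omega_y$ be the union of the cells at a boundary node $y$, and let $\gamma_y\subset\Gamma$ be the support of $\varphi_y$. On $\omega_y$ we have $\mathfrak h\sim\ell\sim1/\zeta$. If $r\ge\ell$ on $\omega_y$, then $\gamma_y$ lies in a single face. The trace and Poincaré inequalities give
$$\min_a\|\partial_nz-a\|^2_{\gamma_y}\le c\int_{\omega_y}\ell|\nabla^2z|^2\le c\int_{\omega_y}\zeta G^2 .$$
Otherwise $r\le cd$ on $\gamma_y$, so that $\|\partial_nz\|_{\gamma_y}\le c\|dr^{-1}\nabla z\|_{\gamma_y}$. The scaled trace inequality on the cylinders $Z_j$ shows that $\|dr^{-1}\nabla z\|_\Gamma^2\le c\int_\Omega r^{-1}G^2$. Summation over $y$ proves (23).

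Each of $\ell^{-1}$, $\zeta$ and $r^{-1}$ is at most $1/d$. Thus (21) and (9) give
$$\|\ell^{-1/2}G\|^2+\mathcal E^2\le3\int_\Omega d\,(\mathcal Dz)^2\le cH\|m^{1/2}f\|^2\le c\|\ell^{1/2}f\|^2 .$$
The last estimate follows from $G\le2Hm\,\mathcal Dz$, (22) and (10). ∎

Theorem 6 bounds $Sg_h$ and $S_hg_h$ separately with the weight $\sigma^{1/2}$. Their difference admits a larger weight.

**Lemma 16.** *For $g_h\in V_h^\partial$, the function $e=Sg_h-S_hg_h$ satisfies*
$$\|\ell^{-1/2}e\|+\|\sigma\ell^{-1/2}\nabla e\|\le c\|g_h\|_\Gamma .$$

*Proof.* Let $u=Sg_h$. By Theorem 6 and Lemma 14,

$$\|\sigma^{1/2}\nabla u\|+\|\sigma^{1/2}\nabla e\|\le c\|g_h\|_\Gamma. \tag{25}$$

Let $z$ solve (6) with $f=\ell^{-1}e$. Galerkin orthogonality, (23), $\mathfrak h^2\le\ell\sigma$, (24) and (25) give
$$\|\ell^{-1/2}e\|^2=(\nabla e,\nabla(z-\Pi z))\le c\|\sigma^{1/2}\nabla e\|\,\|\ell^{-1/2}G\|\le c\|g_h\|_\Gamma\|\ell^{-1/2}e\| .$$
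This is the first bound.

For the second, let $\psi=\sigma\ell^{-1/2}$. By (20), $|\nabla\psi|\le c\ell^{-1/2}$. Lemma 7 with $w=\Pi u-S_hg_h\in V_h$ and $F=\nabla(\Pi u-u)$ yields
$$\|\psi\nabla e\|\le c\big(\|\psi\nabla(u-\Pi u)\|+\|\ell^{-1/2}(u-\Pi u)\|+\|\ell^{-1/2}e\|\big).$$
By (12) and $\mathfrak h^2\le\ell\sigma$, the middle term is at most $c\|\sigma^{1/2}\nabla u\|$.

For the first term we distinguish two cases. If $\rho\ge\ell$ on $\omega_K$, then $\psi\mathfrak h\le\sigma^{3/2}\le c\rho^{3/2}$ there, and
$$\|\psi\nabla(u-\Pi u)\|_K\le c\|\rho^{3/2}\nabla^2u\|_{\omega_K}.$$
Otherwise $\psi\sim\sigma^{1/2}$ on $\omega_K$, and the same norm is at most $c\|\sigma^{1/2}\nabla u\|_{\omega_K}$. Interior estimates for the harmonic function $\nabla u$ give $\|\rho^{3/2}\nabla^2u\|\le c\|\rho^{1/2}\nabla u\|$. Now (25) implies the assertion. ∎

**Lemma 17.** *Let $T=S-S_h$ and let $z$ solve (6). Then*
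$$\|T^*f\|_\Gamma+\operatorname{osc}_h(\partial_nz)\le\begin{cases}cH^{1/2}\|f\|&\text{for }f\in L^2(\Omega),\\ cH\|f\|_Y&\text{for }f\in Y.\end{cases}$$

*Proof.* Note that $\sigma^{-2}\ell\,(\mathfrak h/\ell)^2=\zeta$. We use (16) with $v_h=\Pi z$, followed by (17), Lemma 16 and (23):
$$\|T^*f\|_\Gamma\le\operatorname{osc}_h(\partial_nz)+c\|\sigma^{-1}\ell^{1/2}\nabla(z-\Pi z)\|\le c\,\mathcal E .$$
Both claims now follow from (23), (24) and $\ell\le cH$. ∎

*Proof of Theorem 13.* The statements on the meshes are contained in Lemma 14. It remains to bound the three terms in Lemma 11.

By (11), $\|\bar u-u_d\|_Y\le\|\bar q\|_\Gamma+\|u_d\|_Y\le c\|u_d\|_Y$. Lemma 17 therefore bounds the first two terms by $cH\|u_d\|_Y$.

For the third term we write
$$S_h^*T=(T^*S)^*-T^*T .$$
Since $\|Sg\|_Y\le\|g\|_\Gamma$, the second case of Lemma 17 shows that $T^*S$ has norm at most $cH$ on $L^2(\Gamma)$. By the first case, so does $T^*T$. Hence $\|S_h^*T\bar q\|_\Gamma\le cH\|\bar q\|_\Gamma\le cH\|u_d\|_Y$. ∎

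## 6 Lower bounds

The following bounds concern best approximation, so they do not depend on how the discrete control is computed.

**Theorem 18.**

(a) *There is $c>0$ with the following property. For every $N\ge1$ and every subspace $Q_N\subset L^2(\Gamma)$ of dimension at most $N$, there is $u_d\in Y\setminus\{0\}$ with*
$$\inf_{q\in Q_N}\|\bar q-q\|_\Gamma\ge cN^{-1/2}\|u_d\|_Y .$$

(b) *Let $\lambda_\Omega<2$, $q_a=-\infty$ and $q_b=\infty$. There is $u_d\in Y$, belonging to $H^1(\Omega)$ if $\lambda_\Omega>1$, such that every shape regular mesh with $N$ cells satisfies*
$$\inf_{q_h\in V_h^\partial}\|\bar q-q_h\|_\Gamma\ge cN^{-(\lambda_\Omega-1/2)} .$$
*The degree $k$ is arbitrary, and $c>0$ depends on the discretization only through $k$ and the shape regularity constant.*

*Proof.* Let $z\in H_0^1(\Omega)$ with $\Delta z\in L^2(\Omega)$, and put $q=\alpha^{-1}\partial_nz$ and $u_d=Sq+\Delta z$. Then $j'(q)=0$ by (7). So $q$ is the optimal control whenever it is admissible.

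(a) Choose coordinates such that $\Omega\cap B(0,3t)$ is the upper half ball for some $t>0$. Let $\chi\in C_c^\infty(B(0,3t))$ equal one on $B(0,2t)$. For $q\in C_c^\infty(\Gamma^t)$ define
$$\hat v=e^{-x_3\langle\xi\rangle}\hat q,\qquad z_0=-\alpha x_3v,\qquad z=\chi z_0,\qquad w=\chi\,\partial_3v .$$
Then $z\in H_0^1(\Omega)$, $\partial_nz=\alpha q$, and
$$\Delta z=-2\alpha w+\big(\chi z_0+2\nabla\chi\cdot\nabla z_0+z_0\Delta\chi\big).$$
By Plancherel's theorem, $c\|q\|_{H^1(\Gamma)}$ bounds $\|z_0\|_{H^2(\mathbb R^3_+)}$, $\|\partial_3v\|_{\mathbb R^3_+}$ and $\|w\|_\Gamma$. In particular, it bounds the bracket in $H^1(\Omega)$. Since $\Delta v=v$, we also have
$$\|w-S(w|_\Gamma)\|_{H^1(\Omega)}\le c\|\Delta w\|_{H^{-1}(\Omega)}\le c\|\partial_3v\|_{\mathbb R^3_+}.$$
Altogether, $\|u_d\|_Y\le c\|q\|_{H^1(\Gamma)}$.

Now place $N+1$ copies of a fixed bump function in $\Gamma^t$, scaled to a common radius comparable to $N^{-1/2}$ and with disjoint supports. Their span contains some $q\ne0$ orthogonal to $Q_N$, and $\|q\|_{H^1(\Gamma)}\le cN^{1/2}\|q\|_\Gamma$. After multiplication by a small number, $q$ is admissible. Its distance from $Q_N$ equals $\|q\|_\Gamma$, which proves (a).

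(b) Let $\lambda=\lambda_\Omega$. Use cylindrical coordinates $(r,\phi,x_3)$ around an interior point of an edge with angle $\omega_\Omega$, and take
$$z=\chi_1(r)\chi_2(x_3)\,r^\lambda\sin(\lambda\phi),$$
where the smooth cutoffs $\chi_1,\chi_2$ have small supports and equal one near zero. Then $\Delta z\in H^1(\Omega)$, so $u_d\in Y$. On the two adjacent faces,
$$\bar q=-\alpha^{-1}\lambda\,\chi_1\chi_2\,r^{\lambda-1}.$$
For $\lambda>1$ this is the trace of an $H^1$ function, and hence $u_d\in H^1(\Omega)$.

Fix one of the two faces and a short segment $I$ of the edge around the origin. At most $N$ mesh triangles in this face have a side that overlaps $I$. Denote the lengths of the overlaps by $l_i$, so that $\sum_il_i=|I|$. By shape regularity, the $i$th triangle contains a square of side length $cl_i$ standing on $I$. If $I$ is short enough, then $\chi_1\chi_2=1$ on these squares.

The function $r^{\lambda-1}$ is not a polynomial. By scaling, its squared $L^2$ distance from the polynomials of degree $k$ on the $i$th square is $cl_i^{2\lambda}$ with $c>0$. Since $2\lambda>1$, Hölder's inequality gives
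$$\|\bar q-q_h\|_\Gamma^2\ge c\sum_il_i^{2\lambda}\ge cN^{1-2\lambda}|I|^{2\lambda}\quad\text{for all }q_h\in V_h^\partial.\qquad∎$$

**Remark 2.** There are convex polyhedra with $\lambda_\Omega$ arbitrarily close to one. Part (b) thus shows that, even for $u_d\in H^1(\Omega)$, no order above $\frac12$ holds for all convex polyhedra on shape regular meshes. For a non-convex domain with finite control bounds, Theorem 13 remains valid, but we do not claim that its order is sharp.
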